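# Optimal Algorithms for Lifelong PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study collaborative PAC learning when the $k$ players arrive one at a time and each must receive an accurate classifier before the next one appears. The tasks may share a target concept or, more generally, an unknown representation. Earlier work gave upper bounds under extra assumptions and lower bounds for particular classes. We determine the sample complexity for every nontrivial family of concept classes. In the realizable setting it is $\Theta\big((L_k+k\ln(1/\delta))/\epsilon\big)$, with universal constants. Here $L_k$ is a combinatorial dimension which, for a shared target, moves from the VC dimension to the Littlestone dimension as $k$ grows. In the non-realizable setting we determine the sample complexity up to logarithmic factors, and excess error $\epsilon$ can cost $\epsilon^{-3}$ samples instead of $\epsilon^{-2}$. Both effects come from the order of arrival. In random order, one pass matches, up to logarithmic factors, the best learner with unrestricted access to all players.

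## 1 Introduction

A basic promise of multi-task learning [2, 5] and lifelong learning [4, 19] is that related tasks need less data together than apart. The collaborative PAC model of Blum et al. [7] makes this precise without distributional assumptions. There are $k$ players, one concept from a class of VC dimension $d$ fits all of them, and every player needs error at most $\epsilon$. Separate learning takes about $dk/\epsilon$ samples. Nguyen and Zakynthinou [16], and independently Chen et al. [9], showed that multiplicative weights reduce the overhead over a single task from $k$ to $O(\ln k)$ when $k=O(d)$. In the non-realizable setting, [16] obtained error $(1+\alpha)\mathrm{OPT}+\epsilon$ with a randomized classifier, and the rate $\tilde O((d+k)/\epsilon^2)$ for error $\mathrm{OPT}+\epsilon$ was reached in [17, 21].

These algorithms return to every player many times, and nobody is served until the end. In this work we ask how much of the saving survives when players come and go. Think of hospitals that join a network over several years. Each runs one data collection and needs a classifier at once. It can benefit from the hospitals before it, but not from those after it. We treat this question in Baxter's more general model [5], where the targets lie in one unknown member of a family $\mathcal H$ of concept classes. This includes both collaborative learning and representation learning.

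Only partial answers were known. For a shared target, a mistake-bound algorithm [15] gives $\tilde O((\mathrm{Ldim}+k)/\epsilon)$ samples, but the Littlestone dimension $\mathrm{Ldim}$ is infinite already for thresholds. Awasthi et al. [3] observed that for some VC classes a sequence of $k$ distributions forces a cost proportional to $dk$. Balcan et al. [4] gave lifelong algorithms for halfspaces in a common subspace under log-concave marginals. Wang et al. [19] gave general upper bounds through a task-eluder dimension. Chen et al. [10] studied the memory of sequential learners.

We introduce a dimension $L_k$ of the family $\mathcal H$. In Section 3 we prove that the realizable sample complexity is
$$\Theta\Big(\frac1\epsilon\Big(L_k+k\ln\frac1\delta\Big)\Big).$$
The main tool is a weighted version of the one-inclusion graph theorem, which charges each player's samples to the drop they cause in $L_k$. The result also improves the bound of [16] in its original model.

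In Section 4 we prove that error $(1+\alpha)\mathrm{OPT}+\epsilon$ takes
$$\tilde\Theta\Big(\frac{J\,L_{\lceil k/J\rceil}+k}{\alpha\epsilon}\Big),\qquad J=\min\{k,\lceil1/\alpha\rceil\},$$
samples. The factor $J$ appears because a slowly rising noise level can force the learner to start over. We then show that in random order the answer is $\tilde\Theta((M_k+k)/(\alpha\epsilon))$. Here $M_k$ is the dimension that governs ordinary multi-task learning [2, 5], and it equals $d$ for a shared target.

## 2 Model

A hypothesis is a map from an instance space $\mathcal X$ to $\{0,1\}$. We write $\mathrm{err}_D$ and $\mathrm{err}_S$ for error on a distribution and on a sample. As usual we set aside measurability, which is automatic for countable $\mathcal X$.

Let $\mathcal H$ be a family of nonempty hypothesis classes, and let its union $\mathcal F$ have finite VC dimension $d$. We assume $\mathcal H$ is *nontrivial*: two hypotheses of $\mathcal F$ give the same label $y_0$ to some point $x_0$ and disagree on some point $x_1$. This holds whenever $|\mathcal F|\ge3$. The players have distributions $D_1,\dots,D_k$ on $\mathcal X\times\{0,1\}$, and
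$$\mathrm{OPT}=\inf_{H\in\mathcal H}\ \max_{i\in[k]}\ \inf_{h\in H}\mathrm{err}_{D_i}(h).$$
The instance is *realizable* if some $H^*\in\mathcal H$ contains a zero-error hypothesis for each player. The *collaborative* case is the one where every class in $\mathcal H$ has a single element.

A *lifelong learner* knows $\mathcal H$ and $k$. For $i=1,\dots,k$ it draws as many samples as it wishes from $D_i$ and outputs a classifier $f_i$, not necessarily in $\mathcal F$. It never samples $D_i$ again, but may keep all its data. For each $i$, with probability at least $1-\delta$, we require $\mathrm{err}_{D_i}(f_i)\le\epsilon$ in the realizable setting, and $\mathrm{err}_{D_i}(f_i)\le(1+\alpha)\mathrm{OPT}+\epsilon$ in general. Replacing $\delta$ by $\delta/k$ makes all players succeed together. The sample complexity is the worst-case total number of samples.

For $V\subseteq\mathcal H$ and a labeled sample $S$, let $V[S]$ consist of the classes in $V$ that contain a hypothesis consistent with $S$. Put $L_j(\emptyset)=-\infty$. For $V\neq\emptyset$, put $L_0(V)=0$ and
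$$L_j(V)=\max_{A\subseteq\mathcal X\text{ finite}}\ \min_{y\in\{0,1\}^A}\big(|A|+L_{j-1}(V[A,y])\big).\tag{1}$$
We write $L_k=L_k(\mathcal H)$.

This is the value of a game with $k$ rounds. In each round one side names a set and the other labels it. The first side scores the total number of points named, and must ensure that some class fits the labels of every round. The quantity $L_j(V)$ is nondecreasing in $V$, and also in $j$ because $A$ may be empty. Trees of shattered sets with prescribed sizes appear in [8, 12]; here the sizes are chosen during play.

Let $M_k$ be the value when all $k$ sets must be named in advance. Equivalently, it is the VC dimension of the maps $(i,x)\mapsto h_i(x)$, where $h_1,\dots,h_k$ lie in a common class. Then
$$d=L_1\le M_k\le L_k\le dk.$$
In the collaborative case, a strategy unfolds into a Littlestone tree. Hence $L_k\le\mathrm{Ldim}(\mathcal F)$, with equality once $k\ge\mathrm{Ldim}(\mathcal F)$.

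The notation $\tilde O$ hides powers of $\ln(kd/(\alpha\epsilon\delta))$. All constants are universal.

## 3 Sample complexity bounds for the realizable setting

Suppose $j$ players remain and $V\ne\emptyset$ is the set of classes that fit the earlier ones. The *drop* of a sample $S$ is
$$\Delta(S)=L_j(V)-L_{j-1}(V[S]).$$
It is nonnegative, it can only grow when $S$ grows, and it is finite exactly when $V[S]\neq\emptyset$.

Lemma 1.2 below constructs a classifier $g_{V,j}(S)$ whose error on $n$ samples behaves like $\Delta(S)/n$. Algorithm LR therefore samples a player until the sample is large compared with its drop. An expensive player causes a large drop, and the drops sum to at most $L_k$.

> **Algorithm LR**
>
> **Initialize:** $V:=\mathcal H$ and $n_0:=\lceil(16/\epsilon)\ln(4/\delta)\rceil$.
>
> **For** $i=1,\dots,k$:
> 1. Set $j:=k-i+1$. Let $S_t$ denote the first $t$ samples from $D_i$.
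> 2. For $n=n_0,2n_0,4n_0,\dots$, extend the sample to $S_{2n}$, stopping when $\Delta(S_{2n})\le\epsilon n/16$.
> 3. Output $f_i:=\mathrm{maj}\big(\{g_{V,j}(S_{t-1})\}_{t=n+1}^{2n}\big)$.
> 4. **Update:** $V:=V[S_{2n}]$.

**Theorem 1.** *For any $\epsilon,\delta\in(0,1/16]$ and any nontrivial family $\mathcal H$, the sample complexity of realizable lifelong learning is*
$$\Theta\Big(\frac1\epsilon\Big(L_k+k\ln\frac1\delta\Big)\Big).$$
*Algorithm LR attains this bound, even if each $D_i$ is chosen after seeing the run so far.*

The proof uses three lemmas. The first is a standard form of the Chernoff bounds.

**Lemma 1.1.** *Let $I_1,\dots,I_n$ be indicators, and let $r_t$ be the expectation of $I_t$ given the past. For $\beta\in(0,1]$ and $u>0$, each of the following holds with probability at least $1-e^{-u}$:*
$$\sum_t I_t\le(1+\beta)\sum_t r_t+\frac{2u}\beta,\qquad \sum_t r_t\le(1+\beta)\sum_t I_t+\frac{2u}\beta .$$

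*Proof.* For every real $\lambda$, the variable $\exp\big(\lambda\sum I_t-(e^\lambda-1)\sum r_t\big)$ has expectation at most $1$. Apply Markov's inequality with $\lambda=\pm\beta$, and use $e^\beta-1\le\beta+\beta^2$ and $1-e^{-\beta}\ge\beta/(1+\beta)$. ∎

Haussler, Littlestone and Warmuth [14] bound the number of leave-one-out mistakes by the VC dimension. We need a bound that varies with the labeling. We obtain it by running Haussler's shifting argument [13] on a chain of classes at once.

**Lemma 1.2.** *Fix $V\ne\emptyset$ and $j\ge1$.*

*(a) For finite $Z\subseteq\mathcal X$ and an integer $v\ge0$, the set $Y_v=\{y\in\{0,1\}^Z:\Delta(Z,y)\le v\}$ has VC dimension at most $v$.*

*(b) There is a rule $S\mapsto g_{V,j}(S)$, independent of the order of $S$, with the following property. If $\Delta(S)<\infty$, then at most $\Delta(S)$ examples of $S$ are misclassified by the rule trained on the other examples.*

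*Proof.* (a) Suppose $Y_v$ shatters $A$. Every labeling $y$ of $A$ extends to a member of $Y_v$, so $L_{j-1}(V[A,y])\ge L_j(V)-v$. Using $A$ in (1) gives $L_j(V)\ge|A|+L_j(V)-v$, so $|A|\le v$.

(b) Fix $Z$. Consider the graph whose vertices are the labelings of $Z$ with finite drop, two being adjacent when they differ at exactly one point. We claim that every vertex set $U$ spans at most $\sum_{y\in U}\Delta(Z,y)$ edges.

Identify labelings with subsets of $Z$. The *shift* of a set system at $x$ replaces each member $y$ by $y\setminus\{x\}$, unless that set is already present. Shifting preserves cardinality, does not increase the VC dimension, and does not decrease the number of edges [13]. It also preserves inclusion between systems. Indeed, from each pair of sets differing only at $x$, the shifted system keeps none, the smaller, or both, according as the original had zero, one or two.

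Let $U_v=U\cap Y_v$. Shift all the $U_v$ simultaneously until no shift changes any of them. This terminates because the total size of their members decreases. We obtain downward closed systems $U_0'\subseteq U_1'\subseteq\cdots$, with union $U'$.

Each member of $U_v'$ is shattered by $U'_v$, so by (a) it has at most $v$ elements. The downward closed system $U'$ has $\sum_{y\in U'}|y|$ edges. With $U'_{-1}=\emptyset$, the number of edges of $U$ is therefore at most
$$\sum_{y\in U'}|y|\le\sum_{v\ge0}v\,\big(|U'_v|-|U'_{v-1}|\big)=\sum_{y\in U}\Delta(Z,y).$$

By the claim and Hall's theorem, we can assign each edge to one of its endpoints so that $y$ receives at most $\Delta(Z,y)$ edges. Direct each edge away from that endpoint, and fix such an orientation for every $Z$.

We now define the prediction of $g_{V,j}(S)$ at $x$. If $V[S]=\emptyset$, it is $0$. Otherwise, if $x$ occurs in $S$, it is the label seen there. In the remaining case let $Z$ consist of $x$ and the points of $S$. If only one extension of the labels of $S$ to $Z$ has finite drop, predict according to it. If both do, predict according to the head of the edge between them.

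The leave-one-out mistakes on a sample correspond to distinct edges leaving its true labeling, which proves (b). ∎

The next lemma follows the reverse martingale argument of Aden-Ali et al. [1]. The majority vote in Algorithm LR also comes from that work.

**Lemma 1.3.** *Let $S_t$ be the first $t$ terms of an i.i.d. sequence $z_1,z_2,\dots$ whose drops are almost surely finite. Let $I_t$ indicate that $g_{V,j}(S_{t-1})$ misclassifies $z_t$. For fixed $0\le a<n$, with probability at least $1-e^{-u}$,*
$$\sum_{t=a+1}^nI_t\le2\Delta(S_n)\sum_{t=a+1}^n\frac1t+u.$$

*Proof.* Condition on the multiset $S_n$ and reveal $z_n,z_{n-1},\dots$ in this order. Before $z_t$ is revealed, we know $I_{t+1},\dots,I_n$ and the multiset $S_t$, and $z_t$ is uniform in $S_t$. By Lemma 1.2(b), $I_t=1$ with conditional probability at most $\Delta(S_n)/t$. Thus $e^{I_t}$ has conditional expectation at most $e^{2\Delta(S_n)/t}$. Multiply these bounds and apply Markov's inequality. ∎

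*Proof of Theorem 1.* We start with correctness. The class $H^*$ always stays in $V$, so every drop is at most $L_k$ and step 2 terminates.

Condition on the run before player $i$. Fix $n$ and let $u=\epsilon n/16$. By Lemma 1.3 and Lemma 1.1 with $\beta=1$, with probability at least $1-2e^{-u}$,
$$\sum_{t=n+1}^{2n}\mathrm{err}_{D_i}\big(g_{V,j}(S_{t-1})\big)\le4\Delta(S_{2n})+4u.$$
A majority vote errs only where at least half of its voters do, so its error is at most $8(\Delta(S_{2n})+u)/n$. This is at most $\epsilon$ if the algorithm stops at $n$. A union bound over the values of $n$ gives failure probability at most $2\sum_{s\ge0}(\delta/4)^{2^s}\le\delta$.

Next we count samples. Let $\Delta_i$ be the final drop of player $i$. If the algorithm stops at $n>n_0$, it did not stop at $n/2$, so $\epsilon n/32<\Delta(S_n)\le\Delta_i$. The player thus supplies at most $2n_0+64\Delta_i/\epsilon$ samples. The drops telescope to $L_k$, so the total is at most $2kn_0+64L_k/\epsilon$.

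For the lower bound, consider any correct learner that uses at most $m$ samples. The theorem follows from two claims.

**Claim 1.1.** $m\ge(L_k-k)/(64\epsilon)$.

Play an optimal strategy in (1) against uniformly random labelings, skipping empty sets. This gives pairs $(A_i,y_i)$ with $\sum_i|A_i|\ge L_k$. As in [11], let $D_i$ put mass $1-8\epsilon$ on one point of $A_i$ and spread $8\epsilon$ evenly over the other, *light*, points, with labels $y_i$. If $|A_i|=1$, use a point mass. Any leftover players repeat $D_1$. The instance is realizable.

Condition on the earlier labelings. This fixes the number $v=|A_i|-1$ of light points; suppose $v\ge1$. If the learner draws $N_i$ samples from $D_i$, the expected number of light draws is $8\epsilon\,\mathbb E[N_i]$.

Suppose $\mathbb E[N_i]\le v/(64\epsilon)$. Then with probability at least $3/4$, at least $v/2$ light points remain unseen. Their labels are independent fair bits given the learner's view, so with probability at least $1/2$ it mislabels at least half of them. Its error is then at least $2\epsilon$. This happens with probability at least $3/8>\delta$, a contradiction. Summing the resulting bounds on $\mathbb E[N_i]$ proves the claim.

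**Claim 1.2.** $m\ge k\ln(1/(4\delta))/(8\epsilon)$.

Run the learner with every $D_i$ equal to the point mass on $(x_0,y_0)$. Some player $i$ has $\mathbb E[N_i]\le m/k$. Hence, for some label $y$, with probability at least $1/4$ we have both $N_i\le2m/k$ and $f_i(x_1)\ne y$.

Now move mass $2\epsilon$ of $D_i$ to $(x_1,y)$. The instance remains realizable, and the learner fails with probability at least $\frac14(1-2\epsilon)^{2m/k}\ge\frac14e^{-8\epsilon m/k}$. This must be at most $\delta$. ∎

The theorem also has a consequence for the original collaborative model, since the rounds of a boosting algorithm form a sequence of tasks.

**Corollary.** *In the realizable collaborative model with unrestricted access to the players, a single classifier with error at most $\epsilon$ for all players can be learned with probability $1-\delta$ from*
$$O\Big(\frac1\epsilon\Big(L_t+\Big(k+\ln\frac1\delta\Big)\ln\frac k\delta\Big)\Big)$$
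*samples, where $t=O(\ln(k/\delta))$.*

*Proof.* Algorithm R2 of [16] runs for $t$ rounds and spends $O(k/\epsilon)$ samples per round on tests. Its analysis [16, Theorem 2] uses the training step only to obtain a classifier with error at most $\epsilon/96$ on the current mixture of players, with failure probability $\delta/(4t)$. Use Algorithm LR for this step, treating the $t$ mixtures as adaptively chosen players. ∎

This replaces the term $td\ln(1/\epsilon)$ in [16] by $L_t\le\min\{td,\mathrm{Ldim}(\mathcal F)\}$.

## 4 Sample complexity bounds for the non-realizable setting

Throughout this section, $\mathcal H$ is nontrivial, $\epsilon,\delta\in(0,1/16]$, and $2\epsilon\le\alpha\le1$. The learner does not know $\mathrm{OPT}$. The choice $\alpha=2\epsilon$ gives error $\mathrm{OPT}+O(\epsilon)$.

**Theorem 2.** *Let $J=\min\{k,\lceil1/\alpha\rceil\}$ and $q=\lceil k/J\rceil$. The sample complexity $m$ of lifelong learning with error $(1+\alpha)\mathrm{OPT}+\epsilon$ satisfies*
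$$\Omega\Big(\frac1{\alpha\epsilon}\Big(\frac{JL_q}{\ln(2d)}+k\Big)\Big)\le m\le\tilde O\Big(\frac{JL_q+k}{\alpha\epsilon}\Big).$$

**Theorem 3.** *If the players arrive in uniformly random order, Algorithm LNR2 gives all of them error at most $(1+\alpha)\mathrm{OPT}+\epsilon$ with probability $1-\delta$. Its expected number of samples is*
$$\tilde O\Big(\frac{M_k+k}{\alpha\epsilon}\Big).$$
*Every learner needs $\Omega((M_k+k)/(\alpha\epsilon))$ samples in expectation on some instance, even if it may return to earlier players.*

Both algorithms use the following parameters, where $C$ is a large constant:
$$\beta=\frac\alpha{12},\quad\eta=\frac\epsilon{12},\quad N=\Big\lceil\Big(\frac{Ckd}{\alpha\epsilon\delta}\Big)^3\Big\rceil,\quad\delta'=\frac\delta{6N^2},\quad b=\Big\lceil\frac{2\ln(1/\delta')}{\beta\eta}\Big\rceil.$$
Let $\psi(u)=(1+\beta)u+\eta$, and let $\psi^s$ denote its $s$-fold iterate.

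Algorithm LNR1 divides time into *segments*, each involving at most $q$ players. A *visit* is the part of a segment spent with one player. Within a segment, define an online predictor $\mathcal P$ as follows. It starts with $V=\mathcal H$ and $j=q$, and predicts with $g_{V,j}(S)$, where $S$ is the sample of the current visit. After a visit it sets $V:=V[S]$ and $j:=j-1$. If $V$ becomes empty, it predicts $0$.

We turn $\mathcal P$ into experts by the method of Ben-David et al. [6]. Let
$$K=\lceil2L_q(1+\ln N)+q\ln(1/\delta')\rceil.$$
There is one expert for each $I\subseteq[N]$ with $|I|\le K$. It runs its own copy of $\mathcal P$, flips the prediction at the times in $I$, and feeds the result back to $\mathcal P$ as the label. Starting a segment restores all experts and resets their clocks.

> **Algorithm LNR1**
>
> **Initialize:** $\theta:=0$, and start a segment.
>
> **For** $i=1,\dots,k$:
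> 1. Run the experts on a block of $b$ samples from $D_i$. Remove those whose error on the block exceeds $\theta$.
> 2. If none remain, set $\theta:=\psi(\theta)$, start a segment, and go to step 1.
> 3. If the block removed more than half of the current experts, go to step 1.
> 4. Pick a remaining expert uniformly. Of the $b$ classifiers it used on the last block, output the best on $b$ fresh samples from $D_i$. These samples are not shown to the experts.
> 5. If this segment has served $q$ players, start a segment.

Algorithm LNR2 divides the players into *epochs*, with positions $2^e,\dots,2^{e+1}-1$ forming epoch $e$. Each epoch leaves a *pool* $P_e$, which is a multiset of samples, one from each of its players.

The procedure Fit takes a multiset of samples. It chooses a class $H\in\mathcal H$ and a hypothesis in $H$ for each sample, minimizing the largest empirical error. Ties are broken by a fixed rule that depends only on the multiset. Put
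$$\Lambda=\frac8{\beta\eta}\Big(M_k\ln(2N+1)+k+\ln\frac2{\delta'}\Big),$$
and let $n_{\max}$ be the first of $4b,16b,\dots$ that is at least $\Lambda$. Then $n_{\max}\le4\Lambda$, and $kn_{\max}\le N$ for large $C$.

> **Algorithm LNR2**
>
> **For** each arriving player, in epoch $e$:
> 1. For $n=4b,16b,\dots$ below $n_{\max}$, and for each $e'<e$:
>    - Draw fresh samples $S$ of size $n$ and $T$ of size $b$.
>    - Let $h$ be the hypothesis that $\mathrm{Fit}(P_{e'}\cup\{S\})$ assigns to $S$.
>    - If $\mathrm{err}_T(h)\le\psi^2(\mathrm{err}_S(h))$, output $h$, set $\ell:=n$, and go to step 3.
> 2. Set $\ell:=n_{\max}$. Output an empirical risk minimizer over $\mathcal F$ on $\ell$ fresh samples.
> 3. Add a fresh sample of size $\ell/4$ to $P_e$.

We first record the facts that the two analyses share. Since $(1+\beta)^6\le1+\alpha\le2$,
$$\psi^6(\mathrm{OPT})\le(1+\alpha)\mathrm{OPT}+\epsilon.\tag{2}$$
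By Lemma 1.1, on at least $b$ fresh samples, each of the inequalities
$$\text{empirical error}\le\psi(\text{true error}),\qquad\text{true error}\le\psi(\text{empirical error})\tag{3}$$
fails with probability at most $\delta'$. This remains true if the classifier changes between samples, with the true error averaged over time.

Fix a class $H^*$ and hypotheses $h_i^*\in H^*$ with $\mathrm{err}_{D_i}(h_i^*)\le\psi(\mathrm{OPT})$. We also need the relative VC inequality for examples that are not identically distributed. The usual proof applies, and we include it.

**Lemma 3.1.** *Take at most $N$ independent examples and a class of VC dimension at most $v$. Let $X(h)$ count the mistakes of $h$. For $\zeta\in(0,1/2)$, with probability at least $1-\zeta$, every $h$ in the class satisfies*
$$\mathbb E[X(h)]\le(1+\beta)X(h)+u,\qquad u=\frac8\beta\Big(v\ln(2N+1)+\ln\frac2\zeta\Big).$$

*Proof.* Suppose $h$ violates the inequality, and put $\mu=\mathbb E[X(h)]$. Let $X'$ count its mistakes on an independent copy of the examples. By Chebyshev's inequality, with probability at least $1/2$,
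$$X'\ge\mu-\sqrt{2\mu}\ge(1-\beta/4)\mu-2/\beta>(1+\beta/2)X+u/2.$$

Now condition on the unordered pairs formed by each example and its copy. By Sauer's lemma there are at most $(2N+1)^v$ patterns of mistakes. If a pattern has $r$ pairs with exactly one mistake, then $Z=X'-X$ is a sum of $r$ random signs and $X\ge(r-Z)/2$. The displayed inequality forces $Z>(\beta r+2u)/5$. By Hoeffding's inequality this has probability at most $e^{-4\beta u/25}$. The failure probability is thus at most $2(2N+1)^ve^{-4\beta u/25}\le\zeta$. ∎

*Proof of Theorem 2, upper bound.* If $J=k$, then $L_q=d$. In that case empirical risk minimization over $\mathcal F$ for each player suffices, by Lemma 3.1 and (3). So assume $J=\lceil1/\alpha\rceil$ and run Algorithm LNR1.

We first count samples. No expert is removed once $\theta\ge1$, and $\psi^s(0)\ge\eta(1+\beta)^{s-1}$. Hence $\theta$ increases $O(J\ln(1/\epsilon))$ times. Step 5 ends at most $J$ further segments.

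A segment starts with at most $(N+1)^K$ experts, so at most $K\log_2(N+1)+1$ of its blocks fail to reach step 4. The total number of samples is at most
$$2kb+O\big(bJK\ln N\ln(1/\epsilon)\big)=\tilde O\Big(\frac{JL_q+k}{\alpha\epsilon}\Big),$$
where we used $Jq\le2k$. For large $C$ this is at most $N$.

For correctness, imagine feeding $\mathcal P$ the labels $h_i^*(x)$. Given the past, the examples of a visit are a prefix of a fresh i.i.d. sequence. Apply Lemma 1.3 with $a=0$ and $u=\ln(1/\delta')$ to every visit and every prefix length up to $N$. All these bounds hold except with probability $N^2\delta'$.

The drops within a segment sum to at most $L_q$, so $\mathcal P$ makes at most $K$ mistakes per segment. Consequently, in each segment some expert agrees with the hypotheses $h_i^*$ on all the blocks.

By (3), we may assume that $h_i^*$ has error at most $\psi^2(\mathrm{OPT})$ on every block from $D_i$. That expert therefore survives whenever $\theta\ge\psi^2(\mathrm{OPT})$. It follows that $\theta\le\psi^3(\mathrm{OPT})$ throughout.

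In any block, the expected fraction of current experts that violate the second inequality of (3) is at most $\delta'$. Step 4 chooses among at least half of these experts, so it picks a violating one with probability at most $2\delta'$. Otherwise, one of the chosen expert's $b$ classifiers has true error at most $\psi(\theta)$. Applying (3) to all $b$ classifiers on the fresh sample, the output has error at most $\psi^3(\theta)\le\psi^6(\mathrm{OPT})$.

The failure probabilities sum to at most $6N^2\delta'=\delta$, and (2) completes the proof. ∎

*Proof of Theorem 2, lower bound.* For $\alpha>1/32$ the bound follows from Theorem 1, so let $\alpha\le1/32$. Call a point an *anchor* if all hypotheses give it the same label.

**Claim 2.1.** *If $\mathcal H$ has an anchor, then $m=\Omega(JL_q/(\alpha\epsilon))$.*

Use $J'=\max\{1,\lfloor J/64\rfloor\}$ phases of $q$ players each; note that $J'q\le k$. Any leftover players have a point mass on the anchor. In phase $s$, play the $q$-round game (1) afresh against random labelings, and set
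$$\mu_s=\epsilon/\alpha+32\epsilon(s-1)\le2\epsilon/\alpha\le1.$$
The player for a round $(A,y)$ has mass $\mu_s$ spread evenly over $A$ and the rest on the correctly labeled anchor. If $A$ is empty, all its mass is on the anchor. A point $x\in A$ gets label $y(x)$ with probability $1/2+\gamma_s$, where $\gamma_s=8\epsilon/\mu_s\le1/4$.

A classifier that disagrees with $y$ on a fraction $\phi$ of $A$ has error at least
$$\mu_s/2-8\epsilon+16\epsilon\phi,$$
with equality if it labels the anchor correctly. In particular, every hypothesis has error at most $\mu_s/2+8\epsilon=\mu_{s+1}/2-8\epsilon$ in phase $s$.

Consider a player of phase $s$ with $A\neq\emptyset$, and condition on the earlier labelings. The learner would treat this player identically if all later players had a point mass on the anchor. In that instance, a class fitting the rounds of the current phase shows that $\mathrm{OPT}\le\mu_s/2-8\epsilon$, and so $\alpha\,\mathrm{OPT}\le\epsilon$. Success then requires $\phi\le1/8$. Hence $\mathbb E[\phi]\le1/8+\delta\le1/4$.

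By Fano's inequality for each bit of $y$, the learner's view has mutual information at least $|A|/8$ nats with $y$. On the other hand, compare the view with the one obtained when all labels on $A$ are fair coins. Each sample from this player adds at most $4\mu_s\gamma_s^2\le256\alpha\epsilon$ to the KL divergence, and this divergence bounds the mutual information. The player therefore supplies at least $|A|/(2048\alpha\epsilon)$ samples in expectation. The sizes $|A|$ sum to at least $L_q$ in each phase, which proves the claim.

**Claim 2.2.** $m=\Omega(k/(\alpha\epsilon))$.

Give every player mass $\mu_1$ on $x_1$ with a fair label, and the rest on $(x_0,y_0)$. Some player $i$ supplies at most $m/k$ samples in expectation. For some label $y$, we have $f_i(x_1)\ne y$ with probability at least $1/2$.

Now bias this player's label at $x_1$ toward $y$ by $\gamma_1$. Then $\mathrm{OPT}\le\mu_1/2$, while $f_i(x_1)\ne y$ gives error at least $\mu_1/2+8\epsilon$. So this event must have probability at most $1/16$. The KL divergence of the first run from the second is at most $256\alpha\epsilon m/k$, and Pinsker's inequality proves the claim.

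It remains to remove the need for an anchor. For $c\in\{0,1\}$, let $\mathcal H^c$ consist of the nonempty classes $\{h\in H:h(x_0)=c\}$ with $H\in\mathcal H$. If either family is empty, $x_0$ is already an anchor. Otherwise both families have an anchor, and a learner for $\mathcal H$ is also a learner for each of them.

**Claim 2.3.** *With $B=2d+2$, we have $L_q\le2q+\big(L_q(\mathcal H^0)+L_q(\mathcal H^1)\big)\log_2B$.*

We choose labels against an optimal strategy for $\mathcal H$. Keep a list of pairs $(V^0,V^1)$, starting with $(\mathcal H^0,\mathcal H^1)$. With $j$ rounds left, a pair has weight $B^{L_j(V^0)+L_j(V^1)}$. A round $(A,y)$ replaces it by $(V^0[A,y],V^1)$ and $(V^0,V^1[A,y])$.

Since $|A|\le d$, Lemma 1.2(a) and Sauer's lemma show that at most $(d+1)^v$ labelings have drop $v$. Thus
$$\sum_yB^{L_{j-1}(V^c[A,y])}\le B^{L_j(V^c)}\sum_{v\ge0}2^{-v}=2B^{L_j(V^c)}.$$
We can therefore choose $y$ so that the total weight is multiplied by at most $4\cdot2^{-|A|}$.

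At the end, some $H\in\mathcal H$ fits all the rounds. Following the values its hypotheses take at $x_0$ leads to a pair with both sides nonempty, so the final weight is at least $1$. Taking logarithms proves the claim.

The three claims and $Jq\le2k$ give the lower bound. ∎

In random order, the idea is that a pool lets a typical later player manage with a quarter of the samples it would otherwise need. The analysis is a form of backwards analysis [18]. Pools are frozen during an epoch so that its players remain exchangeable.

*Proof of Theorem 3.* Draw in advance, for each player, independent samples $S(n,e')$ and $T(n,e')$ for all epochs $e'$ and all sizes $n\in\{b,4b,\dots,n_{\max}\}$. Step 1 uses these samples. A player of epoch $e$ uses $S(n_{\max},e)$ in step 2 and $S(\ell/4,e)$ in step 3.

Except with probability $\delta$, the following all hold:

- each $h_i^*$ has error at most $\psi^2(\mathrm{OPT})$ on all the samples $S$ of player $i$;
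- every test in step 1 satisfies (3);
- the inequality of Lemma 3.1 holds in every use of step 2.

Every hypothesis returned by Fit then has empirical error at most $\psi^2(\mathrm{OPT})$. An output of step 1 has true error at most $\psi^5(\mathrm{OPT})$, and an output of step 2 at most $\psi^3(\mathrm{OPT})$. Correctness follows from (2).

To count samples, take a position $i\ge2^e$. Let $\ell_e(i)$ be the value of $\ell$ that this player would get using only $P_0,\dots,P_{e-1}$. Additional pools can only help, so $\ell_{e+1}(i)\le\ell_e(i)$ when both are defined. Given the epochs before $e$, the remaining players and their samples are in uniformly random order. Hence $a_e=\mathbb E[\ell_e(i)]$ does not depend on $i$.

Suppose $2^{e+1}\le k$. Consider the players at positions $2^e,\dots,2^{e+1}$, and apply Fit to their samples $S_i=S(\ell_e(i)/4,e)$. Call player $i$ *overfit* if its hypothesis $h_i$ satisfies $\mathrm{err}_{D_i}(h_i)>\psi(\mathrm{err}_{S_i}(h_i))$.

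The values $\ell_e(i)$ depend only on samples indexed by earlier epochs. Given these values and the players' identities, the $S_i$ are therefore fresh. Apply Lemma 3.1 to the maps $(i,x)\mapsto h_i(x)$, once for each subset of these players, with $v=M_k$ and $\zeta=2^{-k}\delta'$. For the subset of overfit players we get, except with probability $\delta'$,
$$\sum_{i\text{ overfit}}\ell_e(i)/4\le\Lambda.$$
This sum never exceeds $N$, so its expectation is at most $\Lambda+1$. Since Fit ignores order, these $2^e+1$ players contribute equally in expectation. For the last of them, $i=2^{e+1}$,
$$\mathbb E\big[\ell_e(i)\,\mathbf 1\{i\text{ is overfit}\}\big]\le8\Lambda/2^e.$$

If $\ell_e(i)>4b$, then $h_i$ is exactly the hypothesis this player would test with pool $P_e$ at size $\ell_e(i)/4$. If the player is not overfit, the test accepts except with probability $\delta'$. Therefore
$$a_{e+1}\le4b+\frac{a_e}4+\frac{8\Lambda}{2^e}+n_{\max}\delta'\le5b+\frac{a_e}4+\frac{8\Lambda}{2^e}.$$
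Since $a_0\le4\Lambda$, induction gives $a_e\le7b+32\Lambda/2^e$.

A player of epoch $e$ draws $O((e+1)\ell)$ samples. The expected total is thus
$$O\big(kb\ln(2k)+\Lambda\ln^2(2k)\big)=\tilde O\Big(\frac{M_k+k}{\alpha\epsilon}\Big).$$

For the lower bound, take sets $A_1,\dots,A_k$ witnessing $M_k$, and first let $\alpha\le1/32$. Use a single phase of the construction in Claim 2.1. One point of each nonempty $A_i$, labeled $0$, serves as that player's anchor. A player with an empty set has a point mass on another player's anchor.

The information bound gives $\Omega((M_k-k)/(\alpha\epsilon))$ expected samples, and the argument of Claim 2.2 gives $\Omega(k/(\alpha\epsilon))$. With the sets fixed in advance, neither argument uses the order of sampling. For $\alpha>1/32$, use the arguments of Claims 1.1 and 1.2 in the same way. ∎

## 5 Discussion

The table summarizes our bounds. The last column counts expected samples, and its first entry is Theorem 3 with $\alpha=1$.

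| | Worst-case order | Random order |
|---|---|---|
| Realizable | $\Theta\big((L_k+k\ln(1/\delta))/\epsilon\big)$ | $\tilde\Theta\big((M_k+k)/\epsilon\big)$ |
| Error $(1+\alpha)\mathrm{OPT}+\epsilon$ | $\tilde\Theta\big((JL_{\lceil k/J\rceil}+k)/(\alpha\epsilon)\big)$ | $\tilde\Theta\big((M_k+k)/(\alpha\epsilon)\big)$ |

The two columns can be far apart. Let the tasks be homogeneous halfspaces in $\mathbb R^n$, $n\ge2$, whose normals lie in an unknown $r$-dimensional subspace, as in [4]. Consider normals $(u,1)$ with $u$ in an open box centered at $c$. Every labeling of the $n-1$ points $(e_j,-c_j)$ leaves a smaller open box, so $L_k\ge(n-1)k$. In the worst order, transfer therefore saves only a constant factor, even when $r=1$. In contrast, Warren's bound [20] gives $M_k=O(r(n+k))$. In random order, $\tilde O(r(n+k)/\epsilon)$ samples suffice with no assumption on the marginals.

A discrete representation transfers in every order. Suppose $\mathcal H$ is finite and its classes have VC dimension at most $r$. Each class fits at most $2^{2r+|A|/2}$ labelings of $A$, so some labeling keeps at most a $2^{2r-|A|/2}$ fraction of the classes. Hence $L_k\le2\log_2|\mathcal H|+4rk$, and the representation is paid for only once.

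With noise, order matters even for finite classes. For the collaborative class of all labelings of $d$ points and $k\ge1/\epsilon$, excess error $\epsilon$ costs $\tilde\Theta(d/\epsilon^3+k/\epsilon^2)$ samples in the worst order. In random order it costs $\tilde\Theta((d+k)/\epsilon^2)$.

Giving each player its own classifier is essential, unlike in [16]; a related obstruction for memory appears in [10]. Take $k-1$ very large disjoint regions. Let each concept equal $1$ on one region except at $d$ points, and $0$ elsewhere. This class has Littlestone dimension at most $d+1$. Player $i<k$ is uniform on $d$ random points of region $i$, labeled $0$. The last player is uniform on the rest of one random region, labeled $1$. A single accurate classifier must label almost all unseen points of that region $1$. The learner must therefore have seen a constant fraction of its $d$ exceptional points before knowing which region matters, which takes $\Omega(dk)$ samples.

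Our results concern samples only. Algorithms LR and LNR1 evaluate the game (1), whereas LNR2 needs just the empirical minimization in Fit. It remains open whether the bounds for the worst order can be reached with such an oracle, and whether the logarithmic factors in Section 4 can be removed.
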